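# Quantizers for Sparse Mixtures on Unordered Alphabets: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much of the error exponent of sparse mixture detection survives when each of $n$ categorical observations is quantized to $M$ levels. The noise distribution is known, and the signal lies in a known family of linear dimension $m$. We determine the worst-case surviving fraction up to constant factors for all $m$ and $M$. The result holds for mixture proportions $\epsilon\le n^{-1/2}$, when the unquantized exponent is polynomially smaller than $n\epsilon$ and the surviving exponent can pay for a union bound over the family. The fraction is $M/(m\log n)$ until $M=\sqrt m\log n$. It then stays at $1/\sqrt m$ as long as $M/\log n$ is polynomial in $m$, and feedback does not improve it. For dense mixtures the fraction can be $O(\log M/m)$, so the square root is an effect of sparsity.**

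***Index Terms*—Sparse detection, quantizer design, error exponents, composite hypothesis testing, reverse data processing**

## I. Introduction

A sparse mixture is a sample in which a small fraction $\epsilon$ of the observations come from a signal distribution and the rest are noise. For real-valued data, detection boundaries [2], [3] and error rates [4] are known, and good quantizers can be built from thresholds [1], [5]. Ligo, Moustakides and Veeravalli [1] developed the finite alphabet theory, motivated by categorical data with no natural order. They asked how to design quantizers when the signal is unknown, and what can be gained on large alphabets from structure in the signal family.

We treat these two questions together. Without an order, each candidate signal may call for a different quantizer. We measure the resulting conflict by the dimension $m$ of the linear span of the family, which the designer knows. A list of $m$ signals has dimension at most $m$, and so does the infinite family of all their mixtures.

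The case $m=1$ is understood. Bhatt, Nazer, Ordentlich and Polyanskiy [6] and Pensia, Jog and Loh [7] showed that $M$ levels retain a fraction of order $\min\{1,M/\log(4/H^2)\}$ of the squared Hellinger distance $H^2$, and that this is tight. Kazemi, Pensia and Jog [8] showed that feedback gains at most a constant factor. For several alternatives, Wang and Mei [9] describe the structure of maximin randomized quantizers. Time sharing among single-signal designs costs a factor $m$. The Fisher information bounds of Barnes, Han and Özgür [10] show that a loss of order $m/\log M$ is unavoidable for general alternatives.

Our contribution is to show that sparse mixtures escape this linear loss, and to find the loss that replaces it. Sec. III constructs a hard family of $m$ signals. Sec. IV gives a matching scheme for every family of dimension $m$, under the conditions on the exponent mentioned in the abstract. The scheme covers both the weak and the strong signals of [1]. Sec. V gives one deterministic quantizer, with $O(m^4\log^2n)$ levels, that retains a fraction of order $1/\sqrt m$ for all $\epsilon\le n^{-1/2}$ at once, up to an additive constant. Sec. VI derives the worst-case detection boundary and shows that sparsity is needed. To our knowledge, neither the square-root guarantee nor the matching trade-off was known.

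The reason for the square root is positivity. A mixture multiplies the noise distribution by $1+\epsilon\mathsf L-\epsilon$, where $\mathsf L$ is the likelihood ratio, and for $\epsilon\le n^{-1/2}$ the negative term is negligible. A nonnegative unit vector $v\in\mathbb R^m$ satisfies $\|v\|_\infty\sum_jv_j\ge1$. It therefore has squared correlation at least $1/\sqrt m$ with a coordinate axis or with the diagonal.

## II. Problem Setup

Let $f_0$ be a probability mass function (PMF) with full support on a finite alphabet $\mathcal X$ of any size. Let $\mathcal F$ be a set of PMFs on $\mathcal X$ whose linear span has dimension at most $m$. For $n\ge3$ we test

$$\mathsf H_0: X_1,\dots,X_n\sim f_0\text{ i.i.d.},\qquad \mathsf H_1: X_1,\dots,X_n\sim(1-\epsilon)f_0+\epsilon f\text{ i.i.d.},$$

where $f\in\mathcal F$ and $\epsilon\in(0,1/2]$ are unknown. Write $\mathsf L_f=f/f_0$, and let $\mathsf P_{\rm FA},\mathsf P_{\rm MD}$ be the false alarm and miss probabilities. We use $\mathsf E[\,\cdot\,;S]=\mathsf E[\,\cdot\,\mathbb 1_S]$. Logarithms are natural unless marked, and $c,C$ are positive universal constants that may change between occurrences.

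The *oracle rate* is $n$ times the squared Hellinger distance between the two marginals:

$$\mathsf K(\epsilon,f)=n\,\mathsf E_0\Big(\sqrt{1-\epsilon+\epsilon\mathsf L_f}-1\Big)^2\le2n\epsilon .$$

By the usual Bhattacharyya bounds, the unquantized likelihood ratio test satisfies $\frac12e^{-2\mathsf K}\le\mathsf P_{\rm FA}+\mathsf P_{\rm MD}\le e^{-\mathsf K/2}$. We write $\mathsf K_q$ for the oracle rate of the data $q(X_i)$.

An *$M$-level scheme* forms $Y_i=q_i(X_i)$, where $q_i:\mathcal X\to\{1,\dots,M\}$ is determined by $Y_1,\dots,Y_{i-1}$ and a random seed $U$ independent of the data. It decides from $(U,Y_1,\dots,Y_n)$. The scheme has *no feedback* if the $q_i$ depend only on $U$.

Put $k=M/\log n$. Let $t$ be the largest integer in $[1,m]$ with $(em/t)^t\le k$, or $t=1$ if there is none. The surviving fraction will be

$$\eta=\min\Big\{\frac km,\ \sqrt{\frac tm}\Big\}.\tag{1}$$

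It behaves as follows.

| Range of $k=M/\log n$ | Order of $\eta$ |
|---|---|
| $k\le\sqrt m$ | $k/m$ |
| $\sqrt m\le k\le m^{O(1)}$ | $1/\sqrt m$ |
| $em\le k\le e^m$ | $\sqrt{\log k\,/\,(m\log(em/\log k))}$ |
| $k\ge e^m$ | $1$ |

To treat weak and strong signals together we use Huber's function

$$F(y)=\max_{|\phi|\le1}(2\phi y-\phi^2)=\begin{cases}y^2&|y|\le1,\\2|y|-1&|y|>1.\end{cases}$$

Let $W$ be a channel with input $X\sim f_0$ and finitely valued output $Y$. For $g:\mathcal X\to\mathbb R$ set

$$\bar g=\mathsf E_0[g(X)\mid Y],\qquad J(g)=\mathsf E_0F(g),\qquad J_W(g)=\mathsf E_0F(\bar g).$$

A random quantizer $q$ is identified with the channel whose output is $(q,q(X))$, for which $J_W=\mathsf E_qJ_q$. We use three elementary properties.

1. $F$ is even and convex. Hence $J_W\le J$, and processing $Y$ further cannot increase $J_W$.
2. $\sqrt F$ is concave and increasing on $[0,\infty)$ and vanishes at $0$. Hence $\sqrt{J_W}$ satisfies the triangle inequality.
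3. For $y\ge0$ we have $y\min(y,1)\le F(y)\le2y\min(y,1)$ and $F(y)\ge2y-1$.

Also, $F(y)/12\le(\sqrt{1+y}-1)^2\le F(y)$ for $y\ge-1$, and $12$ may be replaced by $6$ when $|y|\le1$. Together with Property 2, this gives

$$\mathsf K\le2nJ(\epsilon\mathsf L_f)+2n\epsilon^2,\qquad \mathsf K_q\ge\frac n{24}J_q(\epsilon\mathsf L_f)-\frac{n\epsilon^2}{12}.\tag{2}$$

Let $\mathcal C=\{a\mathsf L_f:a>0,\ f\in\mathcal F\}$, and let $V$ be its span, so $\dim V\le m$. We will use the standard volume bound: any subset of the unit ball of an $m$-dimensional normed space contains a $\rho$-net of itself with at most $(1+2/\rho)^m$ points.

## III. Limits on the Rate

Our first result gives a family on which no scheme retains more than order $\eta$ of the oracle rate.

**Theorem 3.1:** Let $m\ge1$, $M\ge2$ and $\gamma\in(0,1)$. Suppose that

$$n\epsilon^2\le\eta K,\qquad 48K\le n^{1-\gamma}\epsilon.\tag{3}$$

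There are a finite alphabet, a null $f_0$ and signals $f_1,\dots,f_m$, all with $\mathsf K(\epsilon,f_j)\ge K$, with the following property. For every $M$-level scheme, even one with feedback and knowledge of $\epsilon$, some $j$ satisfies

$$D(\mathsf P_0\|\mathsf P_j)\le C\eta K/\gamma.$$

Here $D$ is the Kullback–Leibler divergence and $\mathsf P_0,\mathsf P_j$ are the laws of $(U,Y_1,\dots,Y_n)$. If $\mathsf P_{\rm FA}\le1/2$, that signal has $\mathsf P_{\rm MD}\ge\frac14e^{-2C\eta K/\gamma}$.

*Proof:* We bound the centroids of the quantizer cells, as in [10]. That paper treats product Bernoulli models with densities of order $1$ and $1/m$. We use the intermediate density $\eta$ and repeat the model over many scales, in the manner of the single-signal example in [7].

*Construction.* Set $p=\min(\eta,1/2)$, $\Delta=12K/n$ and $\Lambda=\lfloor\log_2(\epsilon/(2\Delta))\rfloor$. By (3), $\Lambda\ge\max(1,\gamma\log n)$.

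The alphabet consists of a symbol $\star$ and all pairs $(s,z)$ with $1\le s\le\Lambda$ and $z\in\{0,1\}^m$. Under $f_0$, scale $s$ has probability $4^s\Delta/(p\Lambda)$, and given $s$ the $z_j$ are i.i.d. Bernoulli($p$). The scales have total probability at most $\epsilon^2/(3p\Delta)\le1/18$, and $\star$ takes the remainder.

Let $a(s,z)=2^{-s}$ and $g_j=az_j$, with $a=g_j=0$ at $\star$. Then

$$\mathsf E_0a^2=\Delta/p,\qquad\mathsf E_0g_j^2=\Delta,\qquad\mathsf E_0g_j\le2^{\Lambda+1}\Delta\le\epsilon .$$

Thus $f_j=f_0\,(1+(g_j-\mathsf E_0g_j)/\epsilon)$ is a PMF. Its mixture has density $1+g_j-\mathsf E_0g_j\in[1/2,3/2]$ with respect to $f_0$. Therefore

$$\mathsf K(\epsilon,f_j)\ge n\operatorname{Var}_0(g_j)/6\ge n(1-p)\Delta/6\ge K.$$

*A tail bound.* For a unit vector $w$ and i.i.d. Bernoulli($p$) coordinates $z_j$, let $\zeta=\langle w,z-p\mathbf 1\rangle$. Define $\psi(T)=\sup_w\mathsf E(\zeta-T)_+^2$ for $T\ge0$. The Kearns–Saul inequality [11], [12] states that

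$$\log\mathsf Ee^{\lambda(z_1-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)},$$

read by continuity at $p=1/2$. Since $-\log(1-p)\le2p\log2\le2p\log(1/p)$, the right side is at most $\lambda^2/(4\log(1/p))$. Hence $\mathsf P(\zeta>x)\le p^{x^2}$ for $x\ge0$. The variance of $\zeta$ and the integral of this tail give

$$\psi(0)\le p,\qquad\psi(T)\le2p^{T^2}.\tag{4}$$

*One quantizer.* Let $G$ be a nonempty cell of an $M$-level quantizer. For a suitable unit vector $w$, and with $\xi=a(\zeta-T)_+$,

$$\|\mathsf E_0[a(z-p\mathbf 1);G]\|=\mathsf E_0[a\zeta;G]\le T\,\mathsf E_0[a;G]+\mathsf E_0[\xi;G].$$

Summing a geometric series over the scales gives

$$\mathsf P_0(\xi>u)=\frac\Delta{p\Lambda}\,\mathsf E\sum_s4^s\mathbb 1\{2^s<(\zeta-T)_+/u\}\le\frac{b^2}{u^2},\qquad b^2=\frac{4\Delta\psi(T)}{3p\Lambda}.$$

So $\mathsf E_0[\xi;G]\le\int_0^\infty\min\{f_0(G),b^2/u^2\}\,du=2b\sqrt{f_0(G)}$, and

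$$\frac{\|\mathsf E_0[a(z-p\mathbf 1);G]\|^2}{f_0(G)}\le2T^2\mathsf E_0[a^2;G]+8b^2.$$

Now write $(g_1,\dots,g_m)=pa\mathbf 1+a(z-p\mathbf 1)$ and sum over the cells. This yields

$$\frac1m\sum_j\mathsf E_0\bar g_j^2\le22\Delta\Big(p+\frac{T^2}{pm}+\frac{k\,\psi(T)}{\gamma pm}\Big).\tag{5}$$

The left side is at most $C\eta\Delta/\gamma$ in each of three cases.

- If $\eta>1/2$, use $\mathsf E_0\bar g_j^2\le\Delta$.
- If $p=\eta=k/m$, take $T=0$ in (5).
- Otherwise $p^2=\eta^2=t/m\le1/4$. The definition of $t$ gives $k<(em/(t+1))^{t+1}\le(e/p^2)^{2t}\le p^{-8t}$. With $T^2=8t$, the bracket in (5) is at most $9p+2p/\gamma$.

*Feedback.* The mixture density is at least $1/2$. Bounding $D$ by the $\chi^2$-divergence, the divergence from the quantized null to the $j$th quantized mixture is at most $2\mathsf E_0\bar g_j^2$.

By the chain rule, $D(\mathsf P_0\|\mathsf P_j)$ is a sum of $n$ such divergences, with the quantizers averaged under $\mathsf P_0$. That law does not depend on $j$. Hence $\frac1m\sum_jD(\mathsf P_0\|\mathsf P_j)\le Cn\eta\Delta/\gamma$, which proves the first claim.

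The second follows from the data processing bound $D(\mathsf P_0\|\mathsf P_j)\ge(1-\mathsf P_{\rm FA})\log(1/\mathsf P_{\rm MD})-\log2$. ∎

Since $\mathsf K\le2n\epsilon$ always holds, the second condition in (3) removes only rates within a factor of order $n^\gamma$ of the maximum.

## IV. Adaptive Testing

Our next result shows that no family of dimension $m$ is worse than the one just constructed, apart from constants and a union bound.

**Theorem 4.1:** Let $\mathcal F$ have dimension at most $m$, and let $M\ge2$ and $K\ge C/\eta$. There is an $M$-level scheme without feedback, depending only on $(f_0,\mathcal F,n,M,K)$, such that

$$\mathsf P_{\rm FA}\le\min\{|\mathcal F|,9^m\}\,e^{-c\eta K},\qquad\mathsf P_{\rm MD}\le e^{-c\eta K}.$$

The second bound holds for every $f\in\mathcal F$ and $\epsilon$ with $\mathsf K(\epsilon,f)\ge K$ and $n\epsilon^2\le\eta K/C$.

The condition on $n\epsilon^2$ is automatic when $\epsilon\le n^{-1/2}$. The prefactor is absorbed in the exponent once $\eta K\ge C\min\{\log|\mathcal F|,m\}$. In that range, and for fixed $\gamma$ in (3), Theorems 3.1 and 4.1 match up to constant factors in the exponent.

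### A. Quantizers for a List of Signals

**Lemma 4.2:** Let $1\le\tau\le d$ be integers and $p=\sqrt{\tau/d}$. There is a random set $\mathcal U$ of at most $1+(28/p)^\tau$ unit vectors in $\mathbb R^d$ such that every $v$ with nonnegative coordinates satisfies

$$\mathsf E\max_{w\in\mathcal U}\langle w,v\rangle_+^2\ge p\|v\|^2/14 .$$

*Proof:* Let $r=\lceil pd\rceil$, so $\tau\le r\le\min(d,2pd)$. Choose a uniformly random set $I$ of $r$ coordinates. Let $\mathcal U$ contain $\mathbf 1/\sqrt d$ and, for every $\tau$-subset of $I$, a $1/2$-net of the unit sphere on those coordinates. The nets have at most $\binom r\tau5^\tau\le(10e/p)^\tau$ points in total.

Take $\|v\|=1$, and let $I_0$ index its $r$ largest coordinates. Every other coordinate is at most $\|v\|_1/r$, so $\|v_{I_0^c}\|^2\le\|v\|_1^2/r$. If $\|v_{I_0^c}\|^2\ge1/2$, then $\langle\mathbf 1/\sqrt d,v\rangle^2\ge r/(2d)\ge p/2$.

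Otherwise $\|v_{I_0}\|^2\ge1/2$. With $N=|I\cap I_0|$, the $\tau$ largest coordinates in $I$ have squared norm at least

$$\sum_{j\in I\cap I_0}\frac{\tau}{\tau+N-1}\,v_j^2 .$$

Each $j\in I_0$ lies in $I$ with probability $r/d\ge p$. Given this event, $\mathsf E(N-1)\le r^2/d\le4\tau$. By Jensen's inequality the displayed sum has mean at least $p/10$. Passing to the net multiplies the squared correlation by at least $(7/8)^2$. ∎

Let $B$ be the universal integer supplied by Lemma 4.4 below.

**Lemma 4.3:** Let $d=Bm$, and let $g_1,\dots,g_d\ge0$ satisfy $J(g_j)=\Delta$, where $n\eta\Delta\ge1$. Some random $M$-level quantizer has $\mathsf E_qJ_q(g_j)\ge c\eta\Delta$ for every $j$.

*Proof:* By the minimax theorem it suffices, given a probability vector $\lambda$, to find one $q$ with $\sum_j\lambda_jJ_q(g_j)\ge c\eta\Delta$. This objective is a sum of nonnegative contributions from the cells. Put $v_j(x)=\sqrt{\lambda_jF(g_j(x))}$, so $\mathsf E_0\|v\|^2=\Delta$.

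By Property 3, the cell $S=\{\|v\|^2\ge2\}$ contributes at least

$$\mathsf E_0\Big[2\sum_j\lambda_jg_j-1;S\Big]\ge\mathsf E_0[\|v\|^2-1;S]\ge\tfrac12\mathsf E_0[\|v\|^2;S].\tag{6}$$

We may therefore assume $\mathsf E_0[\|v\|^2;S^c]\ge\Delta/2$.

Fix a constant $A\ge1$ with $28\sqrt{2AB}\le e^A$, and take $\tau=\max\{1,\lfloor t/A\rfloor\}$. Then

$$p=\sqrt{\tau/d}\ge\sqrt{t/(2ABm)}\ge c\eta.$$

By Lemma 4.2 there is a fixed $\mathcal U$ for which $z(x)=\max_{w\in\mathcal U}\langle w,v(x)\rangle_+$ satisfies $\mathsf E_0[z^2;S^c]\ge p\Delta/28$.

Discard the symbols with $z^2<p\Delta/56$. Since $p\Delta\ge c/n$, the remaining values of $z^2$ on $S^c$ occupy $O(\log n)$ dyadic intervals. Partition these symbols by the dyadic interval and the maximizing $w$. On each resulting cell $G$, concavity of $\sqrt F$ gives

$$\sum_j\lambda_jF(\mathsf E_0[g_j|G])\ge\|\mathsf E_0[v|G]\|^2\ge(\mathsf E_0[z|G])^2\ge\tfrac12\mathsf E_0[z^2|G].$$

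So at most $C(28/p)^\tau\log n$ cells together contribute at least $p\Delta/112$. Keep the best $M-1$ of them and merge all other symbols into one cell. The objective is at least

$$cp\Delta\min\{1,\ k(p/28)^\tau\}.$$

If $\tau=1$, this equals $c\Delta\min\{p,k/(28d)\}$, which is at least a constant times $\eta\Delta$. If $\tau\ge2$, then $t\ge2$ and

$$(28/p)^\tau\le\big(e^A\sqrt{m/t}\big)^{t/A}\le(em/t)^t\le k,$$

so the same conclusion holds. ∎

### B. From Lists to Families of Dimension $m$

An infinite family can need a net of size exponential in $m$, which is too long a list for Lemma 4.3. The next lemma replaces the net by $O(m)$ signals. It represents $J_W$ by a random linear functional, in the spirit of stable sketches [14].

**Lemma 4.4:** There is a universal integer $B$ with the following property. For every finitely supported probability measure $\lambda$ on $V$, there are $g_1,\dots,g_{Bm}$ in its support such that every channel $W$ satisfies

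$$\mathsf E_{g\sim\lambda}J_W(g)\ge\frac1{200}\min_jJ_W(g_j).$$

*Proof:* For a linear functional $Z$, the set $\{g\in V:|Z(g)|>1\}$ is a union of two halfspaces. These sets have VC dimension $O(m)$. For a class of VC dimension $h\ge1$, the expected uniform deviation of the empirical measure of $d$ samples is at most $C\sqrt{h/d}$ [13, Thm. 8.3.23]. We can thus choose $g_1,\dots,g_{Bm}$ whose empirical measure is within $1/200$ of $\lambda$ on all these sets.

Fix $W$, and suppose $s=\min_jJ_W(g_j)>0$. Direct integration shows

$$F(y)=\int_0^1\min\{1,r^2y^2\}\,r^{-2}dr.\tag{7}$$

Let $(y_i,r_i)$ be a Poisson process on the product of the output alphabet and $(0,1]$, with intensity $s^{-1}\mathsf P_0(Y=y)\,r^{-2}dr$. Put $Q(g)=\sum_ir_i^2\bar g(y_i)^2$. This quadratic form is almost surely finite, because $\mathsf E\sum_i r_i^2=1/s$. Given $Q$, let $Z$ be a centered Gaussian linear functional with $\operatorname{Var}Z(g)=Q(g)$.

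For every $g$, Chebyshev's inequality and (7) give

$$\mathsf P(|Z(g)|>1)\le\mathsf E\min\{1,Q(g)\}\le J_W(g)/s .$$

In the other direction, $1-e^{-u}\ge(1-e^{-1})\min(1,u)$ for $u\ge0$. The Laplace functional of the Poisson process therefore gives $\mathsf Ee^{-Q(g_j)}\le e^{-(1-1/e)}$. Hence $\mathsf P(Q(g_j)\le1/4)<0.7$, and

$$\mathsf P(|Z(g_j)|>1)\ge0.3\,\mathsf P(|N(0,1)|>2)>1/100 .$$

Averaging the empirical approximation over $Z$, we obtain

$$\frac1s\,\mathsf E_{g\sim\lambda}J_W(g)\ge\mathsf E_Z\,\lambda\{g:|Z(g)|>1\}\ge\frac1{100}-\frac1{200}.\qquad∎$$

### C. Proof of Theorem 4.1

*The quantizer.* Let $\Delta=K/(4n)$ and $\mathcal G=\{g\in\mathcal C:J(g)=\Delta\}$. By Lemmas 4.3 and 4.4, every finitely supported prior on $\mathcal G$ admits an $M$-level quantizer whose average $J_q$ is at least $\delta=c\eta\Delta$.

There are finitely many $M$-level quantizers. The minimax theorem on finite subsets of $\mathcal G$, followed by compactness of the simplex, gives a random quantizer $W$ with $J_W(g)\ge\delta$ on all of $\mathcal G$. Apply an independent copy to each sample. Below, $Y_i$ includes the identity of the quantizer used.

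For each $f$, choose $a_f>0$ so that $g_f=a_f\mathsf L_f$ has $J_W(g_f)=\delta$. For $(\epsilon,f)$ as in the theorem, (2) gives $J(\epsilon\mathsf L_f)\ge\Delta$. Both functionals are continuous and strictly increasing along the ray of $\mathsf L_f$, so $a_f\le\epsilon$. Taking $C$ large also ensures $\epsilon\le\sqrt\delta/40$.

*The test.* The set $\mathcal B=\{\bar g:g\in V,\ J_W(g)\le\delta\}$ is the unit ball of a norm in dimension at most $m$. Choose a $1/4$-net among the $\bar g_f$ of size at most $\min\{|\mathcal F|,9^m\}$. For each net point $u$, put $\phi=\min(u,1)$ and $\mu=\mathsf E_0\phi$. Decide $\mathsf H_1$ if some net point has

$$\frac1n\sum_i\phi(Y_i)\ge\mu+\frac\delta{20}.$$

Property 3 gives $\mathsf E_0\phi^2\le\delta$ and $\mathsf E_0\phi u\ge\delta/2$.

*False alarm.* With $s=1/40$ we have $\mathsf E_0e^{s\phi}\le1+s\mu+s^2\delta$. By the Chernoff bound, each net point raises a false alarm with probability at most $e^{-n\delta/1600}$.

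*Miss.* Choose a net point $u$ with $z=4(u-\bar g_f)\in\mathcal B$. The definition of $F$ gives $2\mathsf E_0\phi z\le\mathsf E_0F(z)+\mathsf E_0\phi^2\le2\delta$. Thus $\mathsf E_0\phi\bar g_f\ge\delta/4$.

Under the alternative, the density of $Y_i$ with respect to its null law is at least $1-\epsilon+\bar g_f$. Using $s\phi/2\le s\phi-s^2\phi^2/2\le1-e^{-s\phi}\le s\phi$ and $\mu\le\sqrt\delta$, we get

$$\mathsf E_1(1-e^{-s\phi})\ge s\mu-\frac{s^2\delta}2-s\epsilon\mu+\frac{s\delta}8\ge s\mu+\frac{7s\delta}{80}.$$

The Chernoff bound gives $\mathsf P_{\rm MD}\le e^{-3ns\delta/80}\le e^{-n\delta/1600}$. Since $n\delta$ is a constant multiple of $\eta K$, the theorem follows. ∎

## V. Detection with a Single Quantizer

The scheme above uses a random seed and is tuned to a target rate $K$. In [1], one deterministic quantizer is applied to all samples. The square-root law holds in that setting too, without tuning, at the cost of more levels.

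**Theorem 5.1:** Let $\mathcal F$ have dimension at most $m$. There is a deterministic quantizer $q$ with at most $Cm^4\log^2n$ levels, depending only on $(f_0,\mathcal F,n)$, such that for all $f\in\mathcal F$ and $\epsilon\in(0,1/2]$,

$$\mathsf K_q(\epsilon,f)\ge\frac c{\sqrt m}\,\mathsf K(\epsilon,f)-n\epsilon^2-1 .$$

Squared Hellinger distance is at most $D$. Theorem 3.1 therefore shows that the order $1/\sqrt m$ is best possible for this number of levels when $\log n\le m^{O(1)}$ and (3) holds with $\gamma$ fixed and $\eta K$ large compared with $1+n\epsilon^2$.

The proof rests on the classical inequality $(\operatorname{tr}\mathsf T)^2\le\operatorname{rank}(\mathsf T)\|\mathsf T\|_{\rm HS}^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. See [15] for other uses.

**Lemma 5.2:** Let $X$ have PMF $\nu$. Let finitely many nonnegative $g_\theta\in V$ and weights $\pi_\theta>0$ satisfy $\sum_\theta\pi_\theta F(g_\theta)\ge1$ on the support of $\nu$. Some channel with at most $m+1$ outputs has

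$$\sum_\theta\pi_\theta\,\mathsf E_\nu F(\mathsf E_\nu[g_\theta|Y])\ge\frac1{8\sqrt m}.$$

*Proof:* Let $\mu_\theta=\mathsf E_\nu g_\theta$ and $\rho=\sum_\theta\pi_\theta F(\mu_\theta)>0$. A constant channel achieves $\rho$, so assume $\rho<1/(8\sqrt m)$.

If $\mu_\theta>1$, then $\mathsf E_\nu F(g_\theta)\le2\mu_\theta\le2F(\mu_\theta)$. Such indices contribute at most $2\rho$ to $\sum_\theta\pi_\theta\mathsf E_\nu F(g_\theta)$. From now on, sum only over indices with $0<\mu_\theta\le1$.

Let $\sigma=\sum_\theta\pi_\theta\mu_\theta g_\theta$ and $S=\{\sigma\le4\rho\}$. Since $\mathsf E_\nu\sigma\le\rho$, we have $\nu(S)\ge3/4$. Write $\langle u,u'\rangle=\mathsf E_\nu[uu';S]$ and $h_\theta=\min(g_\theta,1)$. The operator $\mathsf Tu=\sum_\theta\pi_\theta\langle h_\theta,u\rangle g_\theta$ on $L^2(S,\nu)$ has rank at most $m$. By Property 3,

$$\operatorname{tr}\mathsf T=\sum_\theta\pi_\theta\langle g_\theta,h_\theta\rangle\ge\tfrac12\big(\tfrac34-2\rho\big)\ge\tfrac14 .$$

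Put $\omega_\theta=\pi_\theta\mu_\theta/(4\rho)$. On input $x$, output the index $\theta'$ with probability $\omega_{\theta'}g_{\theta'}(x)\mathbb 1_S(x)$, and output a blank otherwise. The definition of $S$ makes this a channel.

Output $\theta'$ has probability $\omega_{\theta'}\langle1,g_{\theta'}\rangle$. When this is positive, the conditional mean of $g_\theta$ is $y=\langle g_\theta,g_{\theta'}\rangle/\langle1,g_{\theta'}\rangle$. Both the numerator and the denominator are at least $\langle h_\theta,h_{\theta'}\rangle$, and the denominator is at most $\mu_{\theta'}$. Hence $\min(y,1)\ge\langle h_\theta,h_{\theta'}\rangle/\mu_{\theta'}$.

Since $F(y)\ge y\min(y,1)$, the non-blank outputs contribute at least

$$\frac1{4\rho}\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\langle g_\theta,g_{\theta'}\rangle\langle h_\theta,h_{\theta'}\rangle=\frac{\|\mathsf T\|_{\rm HS}^2}{4\rho}\ge\frac1{64\rho m}\ge\frac1{8\sqrt m}.$$

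The contribution of the non-blank outputs is linear in $\omega$. Maximize it over the bounded polytope $\{\omega\ge0:\sum_\theta\omega_\theta g_\theta=\sigma/(4\rho)\}$. This polytope is defined by at most $m$ equations, so a maximizing vertex has at most $m$ nonzero coordinates. ∎

*Proof of Theorem 5.1:* Let $\mathcal G=\{g\in\mathcal C:1/n\le J(g)\le1\}$ and $\alpha=1/(32\sqrt m)$.

*A random quantizer.* Given a finitely supported prior $\lambda$ on $\mathcal G$, put $\pi_\theta=\lambda_\theta/J(g_\theta)$ and $\Phi=\sum_\theta\pi_\theta F(g_\theta)$. Then $\mathsf E_0\Phi=1$ and $\sum_\theta\pi_\theta\le n$.

As in (6), the single cell $\{\Phi\ge2n\}$ retains half of its share of $\mathsf E_0\Phi$. Split $\{1/2\le\Phi<2n\}$ into $O(\log n)$ classes on which $2^i\le\Phi<2^{i+1}$. On each class apply Lemma 5.2, with the conditional null law and weights $2^{-i}\pi_\theta$. This retains a fraction $1/(16\sqrt m)$ of the share of that class.

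The remaining symbols have share at most $1/2$. We thus obtain a channel with $M_0=O(m\log n)$ outputs and $\sum_\theta\pi_\theta J_W(g_\theta)\ge\alpha$. It is a mixture of deterministic quantizers, and by Property 1 one of them does as well. The minimax argument of Sec. IV-C now gives a random $M_0$-level quantizer with $\mathsf E_qJ_q(g)\ge\alpha J(g)$ on $\mathcal G$.

*One channel.* Cover $\mathcal G$ by $O(\log n)$ layers $\{\Delta/2\le J\le\Delta\}$. In each layer take an $(\alpha/16)$-net for the norm with unit ball $\{g\in V:J(g)\le\Delta\}$. It has at most $(1+32/\alpha)^m$ points. By convexity, each $g$ in the layer has a net point $g'$ with $J(g-g')\le\alpha\Delta/16$.

Draw $R$ independent quantizers $q_1,\dots,q_R$. The ratios $J_{q_r}(g')/J(g')$ lie in $[0,1]$ and have mean at least $\alpha$. Their average is below $\alpha/2$ with probability at most $e^{-R\alpha/8}$. So with $R=O(\sqrt m\,(m\log(2m)+\log\log n))$, some realization has average at least $\alpha/2$ at every net point.

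Let $W$ output $(r,q_r(x))$ with $r$ uniform. By Properties 1 and 2, $\sqrt{J_W(g)}\ge(\frac12-\frac14)\sqrt{\alpha\Delta}$ on each layer. Hence $J_W\ge\alpha J/16$ on $\mathcal G$.

*Removing the randomness.* The channel $W$ has $N=RM_0$ outputs. Consider all channels that give $f_0$ and every $f\in\mathcal F$ the same output laws as $W$ does. They have the same $J_W$ on $\mathcal C$, and they form a polytope defined by nonnegativity and at most $|\mathcal X|+N(m+1)$ equations.

A vertex has at most that many nonzero entries, so it randomizes at most $N(m+1)$ input symbols. Give each of these symbols its own level. This yields a deterministic $q$ with at most $N(m+2)=O(m^4\log^2n)$ levels, from which the vertex channel can be simulated. Hence $J_q\ge J_W$ on $\mathcal C$.

Finally, $J(\epsilon\mathsf L_f)\le2\epsilon\le1$. Therefore $nJ_q(\epsilon\mathsf L_f)\ge\frac\alpha{16}(nJ(\epsilon\mathsf L_f)-1)$ in all cases, and (2) completes the proof. ∎

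## VI. The Detection Boundary and the Role of Sparsity

We first specialize to polynomial scalings.

**Corollary 6.1:** Let $\epsilon=n^{-\beta}$ with $1/2<\beta<1$, and fix $a,b>0$ and $0<\kappa<1-\beta$. Consider $M=\lceil n^b\rceil$ levels and lists of at most $\lceil n^a\rceil$ signals, each with oracle rate at least $n^\kappa$. Set

$$\kappa^*=\max\{a/2,\ a-b\}.$$

1) If $\kappa>\kappa^*$, every such sequence of problems has schemes with $\mathsf P_{\rm FA}+\max_f\mathsf P_{\rm MD}\to0$.
2) If $\kappa<\kappa^*$, there is such a sequence on which all schemes have $\liminf(\mathsf P_{\rm FA}+\max_f\mathsf P_{\rm MD})\ge1$.

*Proof:* Since $t\le\max(1,\log k)$, we have $\eta=n^{-\kappa^*+o(1)}$. The first claim follows from Theorem 4.1 with $K=n^\kappa$.

For the second, decrease $a$ if necessary so that $\kappa<\kappa^*<\kappa+2\beta-1$. Then (3) holds for large $n$ with any fixed $\gamma\in(0,1-\beta-\kappa)$, while $\eta K\to0$. Apply Theorem 3.1 and Pinsker's inequality. ∎

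Without quantization, any $\kappa>0$ suffices by a union bound. Time sharing among the single-signal quantizers of [6], [7] guarantees consistency for $\kappa>a$. The corollary halves this exponent once $b=a/2$, and shows that no larger $b$ lowers it further.

The last result concerns the condition on $n\epsilon^2$ in Theorem 4.1. Its case $p=1/2$ is the testing form of the dense Bernoulli bound in [10].

**Proposition 6.2:** Let $\epsilon\le p\le1/2$. Let $f_0$ be the law of $m$ i.i.d. Bernoulli($p$) features, and let $f_j$ be $f_0$ conditioned on $z_j=1$. The common oracle rate $K$ satisfies $n\epsilon^2=\Theta(pK)$. For every $M$-level scheme, some $j$ has

$$D(\mathsf P_0\|\mathsf P_j)\le\frac{CK}{pm}\Big(1+\frac{\log M}{\log(1/p)}\Big).$$

*Proof:* The mixture density is $1+\epsilon(z_j-p)/p\in[1/2,2]$, which gives the order of $K$. For any quantizer, split each cell's $\zeta$ at $T$ as in Sec. III and use the Cauchy–Schwarz inequality. This gives

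$$\sum_G\frac{\|\mathsf E_0[z-p\mathbf 1;G]\|^2}{f_0(G)}\le2T^2+2M\psi(T).$$

For $T^2=\log M/\log(1/p)$, (4) bounds the right side by $2T^2+4$. The chain rule argument of Sec. III then bounds the average divergence by $2n\epsilon^2(2T^2+4)/(p^2m)$. ∎

If $M$ is polynomial in $m$ and $p\sqrt m\to\infty$, the surviving fraction in this example is $o(1/\sqrt m)$. For such $M$, the square-root guarantee therefore cannot be extended beyond $n\epsilon^2=O(K/\sqrt m)$.

## VII. Conclusions

Under the conditions of Theorems 3.1 and 4.1, the worst-case fraction of the oracle rate that survives quantization is given by (1), up to constants. About $\sqrt m\log n$ levels retain $1/\sqrt m$ of the rate. Multiplying the number of levels by any fixed power of $m$ gains only a constant factor, with or without feedback.

Three questions remain. Our designs use minimax arguments, and we have not given an efficient algorithm to compute them. We do not know whether a single deterministic quantizer can reach the square-root law with $O(\sqrt m\log n)$ levels. Finally, for infinite families with $\eta K$ below order $m$, the union bound in Theorem 4.1 is too costly, and the joint price of quantization and adaptation is left open.

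## References

[1] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Detection of sparse mixtures: The finite alphabet case."

[2] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, no. 3, pp. 962–994, 2004.

[3] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inform. Theory*, vol. 60, no. 4, pp. 2217–2232, 2014.

[4] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Detecting sparse mixtures: Rate of decay of error probability," arXiv:1509.07566.

[5] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Sparse Gaussian mixture detection: Low complexity, high performance tests via quantization," in *Proc. IEEE ISIT*, 2017.

[6] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031.

[7] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765.

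[8] H. Kazemi, A. Pensia, and V. Jog, "The sample complexity of distributed simple binary hypothesis testing under information constraints," arXiv:2506.13686.

[9] Y. Wang and Y. Mei, "Asymptotic optimality theory for decentralized sequential multihypothesis testing problems," arXiv:1011.0228.

[10] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[11] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," in *Proc. UAI*, 1998.

[12] D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electron. Commun. Probab.*, vol. 18, 2013.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, no. 3, pp. 307–323, 2006.

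[15] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, pp. 3–15, 2009.
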